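\documentclass[10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\eps}{\varepsilon}
\newcommand{\band}{\mathcal D}
\newcommand{\trap}{\mathcal L}
\DeclareMathOperator{\sat}{sat}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\vol}{vol}

\begin{document}

\title{Cart-Pole Swing-Up and Stabilization\\by One Clipped Linear Gain}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Cart-pole swing-up is normally done by an energy-pumping law followed by a switch to a linear regulator, on the understanding that the regulator cannot do the job alone. We show that for the frictionless cart-pole it can. The controller is one linear gain on $(x,\dot x,\sin\phi,\dot\phi)$, clipped at the force limit. For the pendulum subsystem we determine exactly which locally stabilizing gains swing up from almost every rest angle: those that saturate the actuator along one explicit homoclinic loop. For all masses and force limits, some gains meet this condition strictly. Adding small cart gains of orders $\kappa^2$ and $\kappa$ then makes the full state converge from an explicit band of pendulum states and any given box of cart states, apart from a set of volume $e^{-\Theta(1/\kappa)}$. For weak actuators, suitable gains swing up nearly all oscillating states with small center-of-mass velocity in a time of optimal order, on a track whose length is independent of the force limit. Without clipping, linear feedback captures any compact set up to arbitrarily small volume. All these gains can be LQR gains for diagonal weights. No locally stabilizing gain, clipped or not, is almost globally stabilizing.
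\end{abstract}

\section{Introduction}

The cart-pole is the standard test case of underactuated control, and its swing-up is the standard example of a task thought to lie beyond linear feedback. Jaffar~\cite{jaffar} motivates a two-phase design by stating that one linear controller cannot do the task globally. In the learning literature the task, posed on a finite track, is described as unsolvable by a linear controller~\cite{gaier}. This paper examines how much of that belief is true.

The usual design brings the pendulum close to its homoclinic orbit~\cite{astrom,chung,lozano} and then hands it to an LQR. The difficulty lies in the handoff. In~\cite{jaffar} the swing-up law does not regulate the cart position, and entry into the LQR region of attraction is checked on a simulated trajectory. Other designs enforce a track limit~\cite{wei}, or remove the switch by using a purpose-built nonlinear law~\cite{angeli,aag,srinivasan}.

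Work on the linear regulator itself has concentrated on balancing~\cite{lin} and on inner estimates of its region of attraction~\cite{tedrake,gross}. Topological obstructions~\cite{polekhin} exclude convergence from every state, but leave open convergence from almost every state. We know of no earlier proof that a linear gain, clipped or not, swings up the cart-pole.

We make four contributions, all for the frictionless model.
(i)~We give a necessary and sufficient condition for a clipped, locally stabilizing gain on $(\sin\phi,\dot\phi)$ to swing up the pendulum from almost every rest angle (Theorem~\ref{thm:planar}).
(ii)~When the condition is strict and the cart gains are small, we prove convergence of all four states from an explicit region, with a failure set whose exponentially small volume we bound from both sides (Theorem~\ref{thm:main}). This is an end-to-end guarantee with no handoff, for every force limit.
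(iii)~As the force limit tends to zero, we bound the track length uniformly and obtain the optimal order of swing-up time, for nearly all oscillating starts with small center-of-mass velocity (Theorem~\ref{thm:weak}).
(iv)~We show that unclipped linear feedback captures any compact set up to small volume, and that no locally stabilizing gain is almost global (Theorems~\ref{thm:linear} and~\ref{thm:no}).
The gains in the positive results can be LQR gains (Corollary~\ref{cor:lqr}). We do not enforce an arbitrarily prescribed track length.

\section{System Description and Equations of Motion}

We use the model of~\cite{jaffar}: a cart of mass $M$ at position $x$ carries a point mass $m$ on a rod of length $\ell$. Let $\phi$ be the angle from the \emph{upright}, so that $\phi=\pi-\theta$ in the notation of~\cite{jaffar}, and let $\omega=\dot\phi$. Length, time and force are measured in units of $\ell$, $\sqrt{\ell/g}$ and $(M+m)g$. Put
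\[
\nu=\frac{m}{M+m},\quad J(\phi)=1-\nu\cos^2\phi,\quad J_0=1-\nu .
\]
The center of mass is at $q=x+\nu\sin\phi$ and has velocity $v=\dot q$. With horizontal force $u$,
\begin{equation}
\dot v=u,\qquad J\dot\omega+\tfrac12J'\omega^2=\sin\phi-u\cos\phi .
\label{eq:eom}
\end{equation}
The controller is
\begin{equation}
u=\sat_\eps\bigl(a\sin\phi+b\omega+cx+d\dot x\bigr),
\label{eq:law}
\end{equation}
where $\sat_\eps$ clips to the force limit $[-\eps,\eps]$. The closed loop is locally Lipschitz and is symmetric under a change of sign of all four states. Its linearization at the origin has characteristic polynomial
\begin{equation}
D(s)=J_0s^4+(b-d)s^3+(a-1-c)s^2+ds+c .
\label{eq:char}
\end{equation}
A gain is \emph{locally stabilizing} if $D$ is Hurwitz. When $c=d=0$, the pair $\zeta=(\phi,\omega)$ obeys an autonomous equation on the cylinder, the \emph{pendulum subsystem}. For it, the corresponding condition is $a>1$, $b>0$.

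\section{Swing-Up and Stabilization by a Linear Gain}

\subsection{Swing-Up of the Pendulum Subsystem}

\paragraph{Invariant orbits under a saturated input}
Let $E=\frac12J\omega^2+\cos\phi$, $\alpha=\arctan\eps$ and $\rho=\sqrt{1+\eps^2}$. The tilted energies
\[
H_\pm=E\pm\eps\sin\phi=\tfrac12J\omega^2+\rho\cos(\phi\mp\alpha)
\]
satisfy
\begin{equation}
\dot E=-u\omega\cos\phi,\qquad \dot H_\pm=(\pm\eps-u)\,\omega\cos\phi .
\label{eq:Hdot}
\end{equation}
Under $u\equiv\eps$ the point $(\alpha,0)$ is a saddle. Together with its upper homoclinic orbit it forms the loop
\[
\Lambda_+:\quad \omega=\Omega(\phi)\triangleq2\sqrt{\rho/J}\,\Bigl|\sin\frac{\phi-\alpha}{2}\Bigr| .
\]
Let $\Lambda_-=-\Lambda_+$, and let
\[
\band=\{(\phi,\omega):-\Omega(-\phi)<\omega<\Omega(\phi)\}
\]
be the band between the loops. It contains a neighborhood of the hanging equilibrium and every rest state except $(\pm\alpha,0)$.

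The mechanism is easiest to see for the relay $u=\eps\sgn\omega$. As \AA str\"om and Furuta observed~\cite{astrom}, each half swing is then symmetric about a tilted gravity direction, and the amplitude grows by $2\alpha$. Near the top $\cos\phi$ has the opposite sign, so the same relay acts as dry friction and holds the pendulum on the arc $|\phi|\le\alpha$. Steps of size $2\alpha$ cannot jump over this arc. The next theorem identifies the finite gains that inherit this property.

\begin{theorem}[\textsc{Exact swing-up criterion}]\label{thm:planar}
Let $0<\eps<\infty$, $a>1$ and $b>0$. For the pendulum subsystem the following are equivalent.
\begin{enumerate}
\item[(i)] The orbit from $(\phi_0,0)$ converges to the upright for almost every $\phi_0$.
\item[(ii)] The actuator is saturated along $\Lambda_+$, that is,
\begin{equation}
a\sin\phi+b\,\Omega(\phi)\ge\eps\quad\text{for all }\phi .
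\label{eq:crit}
\end{equation}
\item[(iii)] The band $\band$ is invariant, and all its orbits converge to the upright, except the hanging equilibrium and at most two others.
\end{enumerate}
\end{theorem}

We write $\Gamma$ for the union of the exceptional orbits in (iii). For $\phi=\alpha+2\vartheta$ with $0\le\vartheta\le\pi$,
\begin{multline}
a\sin\phi+b\Omega-\eps=\eps(a/\rho-1)\\
+2\sin\vartheta\,\bigl[a\cos(\alpha+\vartheta)+b\sqrt{\rho/J}\,\bigr].
\label{eq:margin}
\end{multline}
Since $J\le1$, condition \eqref{eq:crit} holds strictly whenever
\begin{equation}
\rho<a\le b\sqrt\rho .
\label{eq:suff}
\end{equation}

\paragraph{Energy balance over a half swing}
Write $U(\phi,\omega)=\sat_\eps(a\sin\phi+b\omega)$ and define
\[
f=\sin\phi-U(\phi,0)\cos\phi,\qquad N=U(\phi,\omega)-U(\phi,0).
\]
The function $N$ is nondecreasing in $\omega$ and vanishes at $\omega=0$. Let $\beta=\min\{\alpha,\arccos(1/a)\}$. The odd function $f$ is negative on $(0,\beta)$ and positive on $(\beta,\pi)$. Hence the equilibria lie at $0,\pm\beta,\pi$, and the even periodic potential $V=-\int_0^\phi f$ is maximal exactly at $\pm\beta$. With $P=\frac12J\omega^2$,
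\begin{equation}
\tfrac{d}{dt}(P+V)=-N\omega\cos\phi .
\label{eq:shaped}
\end{equation}
Thus $P+V$ is pumped below the horizontal and damped above it. Shaped potentials with pumping and damping regions are the basis of~\cite{aag}, where a nonlinear factor places the regions. Here they cannot be placed, so we compare them by reflection in the horizontal.

A \emph{half swing} is a solution of
\begin{equation}
\frac{dP}{d\phi}=\sin\phi-U(\phi,\omega)\cos\phi,\qquad\omega=\sqrt{2P/J},
\label{eq:graph}
\end{equation}
on an interval $[\phi_0,\phi_1]$ with $\beta\le\phi_0<\pi$, which is positive inside and zero at both ends. It cannot end where $f>0$. On $[\max\{\phi_0,\pi/2\},\pi]$ we have $U\ge0$, so there
\begin{equation}
P(\phi)\ge\cos\bigl(\max\{\phi_0,\pi/2\}\bigr)-\cos\phi .
\label{eq:Plow}
\end{equation}
In particular $\phi_1>\pi$. The \emph{mirror} of an angle $\phi$ is $\pi-\phi$ modulo $2\pi$. Mirror angles have the same $\sin\phi$ and the same $J$.

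\begin{lemma}[\textsc{Mirror comparison}]\label{lem:mirror}
Consider a half swing with $\phi_1\le2\pi$, or with $\phi_0=\beta$ and $\phi_1\le2\pi+\beta$. Let $I=[\phi_0,\phi_1]\cap[\pi/2,3\pi/2]$. For $\phi\in I$, let $\omega^*$ be the velocity at the mirror angle if the swing visits it, and $0$ otherwise. Then $\omega>\omega^*$ at all but finitely many points of $I$, and
\begin{equation}
V(\phi_1)-V(\phi_0)=\int_I\bigl[U(\phi,\omega)-U(\phi,\omega^*)\bigr]|\cos\phi|\,d\phi .
\label{eq:mirror}
\end{equation}
\end{lemma}

\begin{proof}
The parts of the swing above the horizontal, when present, are $[\phi_0,\pi/2]$ and $[3\pi/2,\phi_1]$. By hypothesis their mirror images lie in $I$ and have disjoint interiors. Integrating \eqref{eq:shaped} and reflecting these two parts gives \eqref{eq:mirror}.

For either part, let $\Delta(\vartheta)$ be the value of $P$ at angle $\vartheta$ below the horizontal minus its value at angle $\vartheta$ above. Here $0\le\vartheta<\pi$. We have $\Delta(0)=0$, and $\Delta>0$ at the largest $\vartheta$, where the upper point is an end of the swing. At a zero of $\Delta$ the two inputs agree, and \eqref{eq:graph} gives $\Delta'=2\cos\vartheta$. So there is no first zero in $(0,\pi/2)$ and no last zero in $(\pi/2,\pi)$. Hence $\Delta>0$ for $\vartheta\notin\{0,\pi/2\}$.
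\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:planar}]
\emph{(ii)$\Rightarrow$(iii).} Taking $\phi=\alpha$ in \eqref{eq:crit} gives $a\ge\rho$, hence $\beta=\alpha$. The loops $\Lambda_\pm$ consist of closed-loop orbits, so $\band$ is invariant. In $\band$ we have $\omega<0$ at $\phi=\alpha$ and $\omega>0$ at $\phi=-\alpha$. Therefore
\[
\trap=\band\cap\{|\phi|<\alpha\}
\]
is positively invariant.

We first show that every orbit in $\band$ converges to an equilibrium. On $\trap$ the right side of \eqref{eq:shaped} is nonpositive. A complete orbit in $\overline\trap$ on which it vanishes is a conservative motion in the potential $V$. If nonconstant, such a motion crosses $\phi=0$ with $\omega\neq0$, where $N\ne0$. LaSalle's principle~\cite{khalil} therefore gives convergence to an equilibrium.

An orbit that avoids $\trap$ stays in $\alpha\le\phi\le2\pi-\alpha$. Up to symmetry, its arcs between turning points are half swings with $\phi_1\le2\pi-\alpha$. By \eqref{eq:mirror}, $V$ does not decrease from one turning point to the next, so the turning points stay away from $\pi$. On a fixed short interval ending at $\pi$ we then have $\omega^*=0$, and $\omega$ is bounded below by \eqref{eq:Plow}. So each half swing raises $V$ by at least a fixed amount, and there are only finitely many. Afterwards $\phi$ is monotone and bounded, and the orbit converges to an equilibrium.

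The hanging equilibrium has characteristic polynomial $J_0s^2-bs+1+a$. It is a source and attracts no other orbit. Near $(\alpha,0)$, the acceleration $\dot\omega$ is strictly increasing in $\phi$. Indeed, its derivative at that point is $\rho/J$ on the saturated side. The unsaturated side touches the point only when $a=\rho$, and the derivative there is $\rho\sin^2\alpha/J$. An orbit converging to $(\alpha,0)$ is eventually monotone in $\phi$, because $|\phi-\alpha|$ has no local maximum nearby.

Suppose two distinct orbits converge to it from the same side. Shift time so that their angles agree at a late instant. Their velocity difference cannot then vanish, since at its first zero the leading orbit would have the larger acceleration. So the angle difference grows, a contradiction. The orbit converging from the left lies on $\Lambda_+$. Thus each of $(\pm\alpha,0)$ attracts at most one orbit of $\band$, and none of $\trap$. This proves (iii), and shows that \emph{all} orbits in $\trap$ converge to the upright.

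\emph{(iii)$\Rightarrow$(i).} An orbit meets $\omega=0$ in at most countably many points.

\emph{(i)$\Rightarrow$(ii).} Choose successful rest angles $\phi_0\downarrow\beta$. Each starts a half swing that ends no later than $2\pi+\beta$. Otherwise the orbit would reach $\phi_0+2\pi$ with $\omega>0$, stay above its own $2\pi$-translate by uniqueness, and rotate forever.

These half swings do not cross and satisfy $|dP/d\phi|\le\rho$. They therefore increase to a half swing with $\phi_0=\beta$ and $\phi_1\le2\pi+\beta$. For it, the left side of \eqref{eq:mirror} is nonpositive and the integrand is nonnegative, so both vanish. Hence $\phi_1=2\pi\pm\beta$. The minus sign is impossible, since it gives $\omega^*=0$ and a positive integrand near $\pi$.

So the swing is a full revolution, and $U(\phi,\omega)=U(\phi,\omega^*)$ with $\omega>\omega^*$ almost everywhere on $I$. This forces saturation at both mirror points. By continuity, and since $u>0$ at $\pi/2$, we get $u\equiv\eps$ along the swing. Then $f(\beta)=0$ gives $\beta=\alpha$, the swing is $\Lambda_+$, and \eqref{eq:crit} holds.
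\end{proof}

\begin{remark}
It matters that \eqref{eq:law} uses $\sin\phi$. With the wrapped angle $\phi\in(-\pi,\pi]$ and $a\pi>\eps$, the pendulum subsystem has $u=\eps\sgn\phi$ near the hanging state. Then $E+\eps|\sin\phi|$ is conserved, and small oscillations never grow.
\end{remark}

\subsection{Cart Regulation and Region of Attraction}

We now close a slow loop around the cart, a separation of time scales also used in~\cite{srinivasan,lin}.

\begin{definition}[\textsc{Slow-cart family}]
A slow-cart family with limit $(a,b)$, where $a>1$ and $b>0$, is a family of gains $(a_\kappa,b_\kappa,c_\kappa,d_\kappa)$ such that
\[
(a_\kappa,\,b_\kappa,\,c_\kappa/\kappa^2,\,d_\kappa/\kappa)\to(a,b,c_0,d_0)\quad\text{as }\kappa\downarrow0
\]
for some $c_0,d_0>0$.
\end{definition}

For such gains $u=\sat_\eps(\sigma+W)$, where
\begin{equation}
\begin{aligned}
\sigma&=(a_\kappa-\nu c_\kappa)\sin\phi+(b_\kappa-\nu d_\kappa\cos\phi)\,\omega,\\
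W&=c_\kappa q+d_\kappa v .
\end{aligned}
\label{eq:sigma}
\end{equation}
Put $y=(\kappa^2q,\kappa v)$, so that $W=O(|y|)$ and $\dot y=\kappa(y_2,u)$. Below, $C$ denotes positive constants independent of $\kappa$.

\begin{lemma}[\textsc{Uniform local convergence}]\label{lem:local}
For each slow-cart family there are $r,C>0$ with the following property, for all small $\kappa$ and all $\eps\in(0,\infty]$. If $|y(0)|,|\zeta(0)|\le r_\eps\triangleq r\min\{1,\eps\}$, then the state converges to the origin, and
\[
|\zeta(t)|\le Cr_\eps,\qquad |y(t)|\le C\bigl(|y(0)|+\sqrt\kappa\,|\zeta(0)|\bigr).
\]
The same holds with $\phi$ in place of $\sin\phi$ in \eqref{eq:law}.
\end{lemma}

\begin{proof}
We use a composite Lyapunov function~\cite[Ch.~11]{khalil} and first ignore the clipping. For small frozen $W$, the pendulum has an equilibrium $(\Phi(W),0)$ at which $u=\tan\Phi$. Here $\Phi(0)=0$ and $\Phi'(0)\to-1/(a-1)$. With $\xi=\zeta-(\Phi(W),0)$,
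\begin{align*}
\dot y&=\kappa\bigl[(A_1+o(1))y+O(|\xi|)\bigr],\\
\dot\xi&=(A_2+o(1))\xi+O(\kappa|y|),
\end{align*}
where $o(1)$ refers to $(\kappa,y,\xi)\to0$. The matrices $A_1$ and $A_2$ are Hurwitz, since their eigenvalues are the roots of $(a-1)s^2+d_0s+c_0$ and $J_0s^2+bs+a-1$.

Let $A_i^\top S_i+S_iA_i=-2I$. On a fixed neighborhood of the origin, and for $0<w\le1$,
\[
\tfrac{d}{dt}\bigl(y^\top S_1y+w\,\xi^\top S_2\xi\bigr)\le-\kappa|y|^2-w|\xi|^2+C\kappa|y||\xi| .
\]
This is negative definite when $w\ge C^2\kappa$. The choice $w=1$ gives convergence and the first bound. The choice $w=C^2\kappa$ gives the second. For small $r$ these bounds imply $|u|<\eps$, so the clipping is inactive.
\end{proof}

Write $B_0=\{|\zeta|<r_\eps\}$. Suppose now that $(a,b)$ satisfies \eqref{eq:crit} strictly. For small $\kappa$, and while $|W|$ is small, $u=\pm\eps$ on a fixed neighborhood of $\Lambda_\pm$. The cart feedback therefore does not perturb the loops at all, and $\band$ and $\trap$ remain positively invariant.

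\begin{lemma}[\textsc{Passage by a saddle}]\label{lem:saddle}
Let \eqref{eq:crit} hold strictly. There are open discs $B_\pm$ about $(\pm\alpha,0)$ such that the following holds for small $\kappa$, while $|W|$ is small. A trajectory in $B_\pm\cap\band$ with \emph{gap} $\gamma=|H_\pm-\rho|>0$ reaches $B_0$ within time $C(1+|\log\gamma|)$. The input is unsaturated for at most $C$ of this time.
\end{lemma}

\begin{proof}
By symmetry consider $B_+$. Fix a point $\zeta_1\in\trap$ close to the saddle on its unstable branch with $\omega<0$. Its orbit in the pendulum subsystem converges to the upright. By continuous dependence, a neighborhood of $\zeta_1$ is carried into $B_0$ in bounded time.

Now follow the flow with $u\equiv\eps$ from $B_+\cap\band$, with $B_+$ small. If $H_+>\rho$, then $\omega<0$, and the orbit passes the saddle and enters this neighborhood. If $H_+<\rho$, the orbit is periodic and enters it after at most one trip along $\Lambda_+$. On that trip $|\omega-\Omega|\le\sqrt{2\gamma/J}$. In both cases the orbit stays where the true input equals $\eps$. Passing a hyperbolic saddle with gap $\gamma$ takes time $O(1+|\log\gamma|)$.
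\end{proof}

\begin{theorem}[\textsc{Swing-up and stabilization without handoff}]\label{thm:main}
Let $0<\eps<\infty$, and take a slow-cart family whose limit satisfies \eqref{eq:crit} strictly. Under \eqref{eq:law} the origin is exponentially stable for small $\kappa$, and the following hold.
\begin{enumerate}
\item[(a)] Each compact subset of $\mathbb R^2\times(\band\setminus\Gamma)$ lies in its region of attraction for all small $\kappa$.
\item[(b)] Fix $L>0$. Let $\mathcal F_\kappa$ be the set of initial states with $|x|,|\dot x|\le L$ and $\zeta\in\band$ that do not converge to the origin. There is $C$ such that, for small $\kappa$,
\[
e^{-C/\kappa}\le\vol\mathcal F_\kappa\le e^{-1/(C\kappa)} .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Exponential stability follows from the proof of Lemma~\ref{lem:local}. For (a), Theorem~\ref{thm:planar} and compactness show that the trajectories reach $B_0$ within a bounded time. During that time $y=O(\kappa)$, so Lemma~\ref{lem:local} applies.

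\emph{Upper bound.} We measure volume in the coordinates $(q,v,\phi,J\omega)$, which changes it by a bounded factor. In them the divergence of the closed loop is zero where the input is saturated. Elsewhere it equals
\begin{equation}
d_\kappa-(b_\kappa-\nu d_\kappa\cos\phi)\cos\phi/J .
\label{eq:div}
\end{equation}
Let $T=2\lfloor\delta/\kappa\rfloor$ with $\delta>0$ small and fixed. Since $|u|\le\eps$, we have $|y|=O(\delta+\kappa)$ on $[0,T]$. So $W$ is small there, and any trajectory that reaches $B_0$ by time $T$ converges.

Choose a small open disc $B_\pi$ about the hanging state. For one time unit after any visit to it, the input is unsaturated and the divergence is at least $b/2$. Every orbit of the pendulum subsystem from the compact set $\overline\band\setminus B_\pi$ converges to the upright or to a saddle. Hence there is $T_0$ such that, for small $\delta$ and $\kappa$, every trajectory from this set lies in $B_0\cup B_+\cup B_-$ after an integer time at most $T_0$. By Lemma~\ref{lem:saddle}, a failing trajectory falls into one of two cases.

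\emph{Case A}: it lies in $B_\pi$ at all integer times up to $T/2$. The flow expands the volume of these initial states by at least $e^{bT/4}$. Their image has $|q|=O(T^2)$, $|v|=O(T)$ and $\zeta\in\band$. So their volume is $O(T^3e^{-bT/4})$.

\emph{Case B}: the first integer time at which it is outside $B_\pi$ is some $i\le T/2$, and at an integer time $j\in[i,i+T_0]$ it lies in $B_\pm$ with gap at most $\gamma_0=e^{-T/C}$. The flow does not decrease volume on $[0,i]$. On $[i,j]$ it does so by at most a bounded factor, because the vector field is uniformly Lipschitz. The states of $B_\pm$ with gap at most $\gamma_0$ have area $O(\sqrt{\gamma_0})$. Summing over $i$ and $j$ gives volume $O(T^4\sqrt{\gamma_0})$.

The two cases together give the upper bound.

\emph{Lower bound.} Start with $x,\dot x\in[L/2,L]$, and with $\zeta\in\band$ within distance $h=e^{-C_1/\kappa}$ of $(\alpha,0)$. These states have volume at least $h^2/C$, and they have $q,v>0$. While $\zeta\in B_+$, we have $u=\eps$ and $W\ge d_\kappa\eps t$. This lasts for a time at least $C_1/(C\kappa)$. For large $C_1$, by then $W$ exceeds $\eps+\max\{|\sigma|:H_+\le\rho+1\}$. From then on $u\equiv\eps$, and the cart runs away.
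\end{proof}

\subsection{Track Length and Swing-Up Time}

Theorem~\ref{thm:main} gives no bound on the track that is uniform in $\kappa$. For a weak actuator the impulses of successive half swings almost cancel, and such a bound does hold.

\begin{theorem}[\textsc{Weak actuators}]\label{thm:weak}
Take a slow-cart family with $1<a<b$, and set $\kappa=\eps^{3/5}$. For each $\delta\in(0,1)$ and $L>0$ there is $C$, independent of $\eps$, such that the following holds for all small $\eps$. Every initial state with
\[
|E|\le1-\delta,\qquad|q|\le L,\qquad|v|\le L\eps,
\]
outside a set of volume at most $\exp(-\eps^{-1/5})$, converges to the origin under \eqref{eq:law}. Moreover,
\[
|x(t)|\le C\ \text{ for }t\ge0,\qquad|\zeta(t)|\le C\eps\ \text{ for }t\ge C/\eps .
\]
\end{theorem}

The proof is in Appendix~\ref{app:weak}. The set of initial states has volume of order $\eps$, so the exceptional fraction is smaller than every power of $\eps$. The order $1/\eps$ of the time is optimal among all controllers, because \eqref{eq:Hdot} gives $|\dot E|=O(\eps)$ while $E\le1$.

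\subsection{Unclipped Feedback and the Limit of Linear Control}

Let $\psi(\phi)$ denote either $\sin\phi$ or the wrapped angle in $(-\pi,\pi]$, and consider
\begin{equation}
u=a\psi(\phi)+b\omega+cx+d\dot x .
\label{eq:lin}
\end{equation}
With the wrapped angle this is ordinary linear state feedback. We use $p=\sqrt J\,\omega$ and the time $d\tau=dt/\sqrt J$. In these variables \eqref{eq:eom} gives $d\phi/d\tau=p$ and $dp/d\tau=\sin\phi-u\cos\phi$.

\begin{theorem}[\textsc{Semiglobal linear swing-up}]\label{thm:linear}
Let $\mathcal K$ be a compact set of states on which $\cos\phi\ne0$. On its part with $\cos\phi<0$, assume either that $\omega\ne0$ throughout, or that $\omega=0$ and $\phi\ne\pi$ throughout. Choose $a$ large, then $b$ large, then any slow-cart family with limit $(a,b)$. For small $\kappa$, the law \eqref{eq:lin} drives all of $\mathcal K$ to the origin. In particular, any compact set of states is captured by some linear gain, up to arbitrarily small volume.
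\end{theorem}

\begin{proof}
First let $c=d=0$. Choose $\bar\phi<\pi/2$ with $|\sin\phi|<\sin\bar\phi$ on $\mathcal K$, and take $a>1/\cos\bar\phi$. Then $f_1=\sin\phi-a\psi\cos\phi$ has the sign of $-\phi$ for $|\phi|\le\bar\phi$. The function $G(\phi)=\int_0^\phi J^{-1/2}\cos\vartheta\,d\vartheta$ is an odd, strictly increasing function of $\sin\phi$. The Li\'enard variable $z=p+bG$ satisfies
\[
d\phi/d\tau=z-bG(\phi),\qquad dz/d\tau=f_1(\phi).
\]
For $|\phi|\le\bar\phi$, the function $Z=\frac12z^2-\int_0^\phi f_1$ has derivative $bf_1G\le0$. The set
\[
\{|\phi|\le\bar\phi,\ Z\le\tfrac12b^2G(\bar\phi)^2\}
\]
is positively invariant, since in it $d\phi/d\tau$ points inward at $\phi=\pm\bar\phi$. By LaSalle's principle it is attracted to the upright.

For $\tau\le1$ we have $z=bG(\phi_0)+O(1)$, uniformly in $b$. So for large $b$ it suffices to reach $|\phi|\le\bar\phi$ by time $1$. States with $\cos\phi_0>0$ are already there.

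If $\cos\phi_0<0$, either hypothesis gives $d|p|/d\tau\ge(1+b|p|)/C$ while $\phi$ is in a fixed small neighborhood of $\phi_0$. Hence $\phi$ leaves it in time $O(b^{-1}\log b)$. Afterwards
\[
d\phi/d\tau=b\,[G(\phi_0)-G(\phi)]+O(1).
\]
The bracket vanishes only at $\phi_0$, which repels, and at its mirror, which lies in $(-\bar\phi,\bar\phi)$. So $|\phi|\le\bar\phi$ after a further time $O(1/b)$.

Any crossing of $\phi=\pi$ above is transversal, so continuous dependence holds for the wrapped angle too. The cart is then added as in Theorem~\ref{thm:main}(a). The last claim follows because $\{\omega\cos\phi=0\}$ is a closed null set.
\end{proof}

The gain must depend on the compact set. In this sense the statement of~\cite{jaffar} is correct, and remains so when null sets are ignored.

\begin{theorem}[\textsc{No linear gain is almost global}]\label{thm:no}
For every locally stabilizing gain in \eqref{eq:lin}, with or without clipping, there is a nonempty open set of initial states for which $x(t)\to\infty$.
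\end{theorem}

The proof is in Appendix~\ref{app:no}.

\subsection{Realization by LQR}

\begin{corollary}[\textsc{LQR gains suffice}]\label{cor:lqr}
Let $Q_1,\dots,Q_4>0$. The LQR gains of the upright linearization for the cost
\[
\int_0^\infty\!\bigl[\kappa^4(Q_1x^2+Q_2\dot x^2)+Q_3\phi^2+Q_4\omega^2+u^2\bigr]dt
\]
form a slow-cart family with limit
\begin{equation}
a=1+\sqrt{1+Q_3},\qquad b=\sqrt{2J_0a+Q_4}.
\label{eq:lqr}
\end{equation}
Taking $Q_3$ and then $Q_4$ large enough meets the hypotheses of any one of Theorems~\ref{thm:main}, \ref{thm:weak} and~\ref{thm:linear}.
\end{corollary}

\begin{proof}
The transfer functions from $u$ to $x$ and to $\phi$ have denominator $s^2(J_0s^2-1)$ and numerators $s^2-1$ and $-s^2$. The return-difference identity~\cite{anderson} states that the optimal Hurwitz polynomial \eqref{eq:char} satisfies
\begin{multline*}
D(s)D(-s)=s^4(J_0s^2-1)^2+(Q_3-Q_4s^2)s^4\\
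+\kappa^4(Q_1-Q_2s^2)(s^2-1)^2 .
\end{multline*}
The roots of $D$, and hence its coefficients, stay bounded as $\kappa\to0$. Put $A=a_\kappa-1-c_\kappa$ and $B=b_\kappa-d_\kappa$. Comparing coefficients gives
\begin{align*}
c_\kappa^2&=\kappa^4Q_1, & d_\kappa^2&=2Ac_\kappa+O(\kappa^4),\\
A^2&=1+Q_3+O(\kappa), & B^2&=2J_0(A+1)+Q_4+O(\kappa^4).
\end{align*}
All coefficients of $D$ are positive, which fixes the signs and yields \eqref{eq:lqr}. The last claim follows from \eqref{eq:lqr} and \eqref{eq:suff}.
\end{proof}

\section{Numerical Example}

We evaluate the criterion for the plant of~\cite{jaffar}, with $M=1$\,kg, $m=0.1$\,kg, $\ell=0.5$\,m and $g=9.81$\,m\,s$^{-2}$. We use its LQR weights $100$, $1$ and $0.5$ on the angle, the angular velocity and the force. The force limit is $8$\,N, the input range reported there. The numbers below come from the formulas above, not from simulation.

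\emph{Normalized data:} $\eps=0.741$, $\rho=1.245$, $\alpha=36.6^\circ$, $Q_3=1.718$ and $Q_4=0.337$.

\emph{Gains:} \eqref{eq:lqr} gives $a=2.648$ and $b=2.270$. In SI units the pendulum part of the force is $28.6\sin\phi+5.53\,\dot\phi$.

\emph{Criterion:} by \eqref{eq:margin}, the margin in \eqref{eq:crit} is at least
\[
\eps(a/\rho-1)-2(a-b\sqrt\rho)=0.836-0.232>0.6 .
\]
So Theorem~\ref{thm:main} applies. The balancing LQR of~\cite{jaffar} performs the swing-up by itself once it is fed $\sin\phi$, is clipped at $8$\,N, and has its two cart weights scaled down sufficiently. We make no claim for the original cart weights.

\emph{Role of the limit:} for force limits above $26.5$\,N we have $\rho>a$, so \eqref{eq:crit} fails. With these gains and a stronger motor, the pendulum subsystem misses the upright from a set of rest angles of positive measure.

\section{Conclusion}

For the frictionless cart-pole, one clipped linear gain can replace the energy law, the switch and the handoff test. Saturation along a tilted homoclinic loop is exactly what the pendulum subsystem needs. When it holds strictly, it also shields the loop from a slow cart feedback. The price of linearity is a runaway set of positive volume, which can be made exponentially small within the band $\band$ and a given box of cart states. Our thresholds on $\kappa$ and our track constant are not explicit. Computing them, and finding the shortest track on which a linear gain succeeds, remain open.

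\appendices

\section{Proof of Theorem~\ref{thm:weak}}\label{app:weak}

All constants are independent of $\eps$. We work while $|W|\le\eps^{11/10}$, and verify this bound at the end. Since $1<a<b$, the computation \eqref{eq:margin} gives
\begin{equation}
\sigma-\eps\ge\bigl(\eps+\operatorname{dist}(\phi,\alpha)\bigr)/C\quad\text{on }\Lambda_+ .
\label{eq:weakmargin}
\end{equation}
So $\band$ and $\trap$ are positively invariant. The initial states lie in $\band$, because $H_\pm\le1-\delta+\eps<\rho$.

\subsection{The switching strip}

Outside the strip $|\sigma|\le2\eps$ we have $u=\eps\sgn\sigma$. The curve $\sigma=0$ is $\omega=-\lambda(\phi)\sin\phi$, where $\lambda$ is even and tends smoothly to $a/b<1$. Let $e(\phi)$ be the value of $E$ on this curve. Differentiation gives $e'=-\mu\sin\phi$, where uniformly in $\phi$
\[
\mu\to1-(a/b)^2\cos\phi\,(1-\nu\cos2\phi)\ge1-(a/b)^2>0 .
\]
In the strip, \eqref{eq:eom} gives
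\begin{equation}
\begin{aligned}
\omega&=-\lambda\sin\phi+O(\eps),\\
H_\pm&=e(\phi)+O(\eps|\sin\phi|+\eps^2),\\
\dot\sigma&=(b_\kappa-\nu d_\kappa\cos\phi)\,\mu J^{-1}\sin\phi+O(\eps).
\end{aligned}
\label{eq:strip}
\end{equation}

Fix a large constant $K$. Consider a point of the strip whose distance $\eta=|\phi|$ from the top is at least $K\eps/2$ and is bounded away from $\pi$. By \eqref{eq:strip}, the trajectory through it crosses the strip in the direction $\sgn\sin\phi$, in time $O(\eps/\eta)$. During the crossing $\zeta$ changes by $O(\eps)$. By \eqref{eq:Hdot}, $H_\pm$ change by $O(\eps^2)$.

\subsection{Cancellation of impulses}

The unforced orbit of the initial state is an oscillation on which $\sigma$ changes sign. So the first zero of $\sigma$ occurs in time $O(1)$, at a distance $\eta_0$ from the top that is bounded away from $0$ and $\pi$. Let $\eta_j$ be the distances at successive zeros. Suppose $\eta_j\ge K\eps$, and by symmetry let $\phi=\eta_j$ at the $j$th zero.

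The trajectory leaves the strip with $\omega<0$. It then follows a periodic orbit of $u\equiv\eps$ with gap
\[
\gamma_j=\rho-H_+=1-e(\eta_j)+O(\eps\eta_j)\asymp\eta_j^2 .
\]
We have $\sigma<0$ at the second turning point of that orbit, so the trajectory re-enters the strip before it. By conservation of $H_+$ and \eqref{eq:strip}, re-entry occurs at $|\phi|=\eta_j+O(\eps)$. There $\dot\sigma\le0$, so $\phi<0$ and $\omega>0$. Comparing $H_+$ at the two zeros of $\sigma$ gives
\[
e(\eta_{j+1})-e(\eta_j)=\eps(\sin\eta_j+\sin\eta_{j+1})+O(\eps^2).
\]
Since $e'=-\mu\sin\phi$ and $K$ is large, it follows that
\begin{equation}
\eta_j-\eta_{j+1}\asymp\eps,\qquad\gamma_{j+1}-\gamma_j=O(\eps\eta_j).
\label{eq:step}
\end{equation}

The half period of the constant-force orbit with gap $\gamma$ is
\[
\Pi(\gamma)=\int_{-\pi/2}^{\pi/2}\sqrt{\frac{J\bigl(\alpha+\pi+2\arcsin(k\sin\vartheta)\bigr)}{\rho\,(1-k^2\sin^2\vartheta)}}\;d\vartheta,
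\]
where $k^2=1-\gamma/(2\rho)$ is bounded away from zero. Hence $\Pi=O(1+|\log\gamma|)$ and $\Pi'=O(1/\gamma)$.

The saturated arc lasts $\Pi(\gamma_j)+t'-t''$. Here $t'$ and $t''$ are the constant-force times from the exit point and from the re-entry point to the next turning point. The exit point and the negative of the re-entry point both lie within $O(\eps)$ of $(\eta_j,-\lambda\sin\eta_j)$.

In the variables $\zeta/\eta_j$, the unforced equation is smooth in the parameter $\eta_j$, including at $\eta_j=0$. Its orbit from that point reaches $\omega=0$ transversally. For $\eta_j>0$ this holds because $e(\eta_j)<1$, and for $\eta_j=0$ because $\lambda\sqrt{J_0}<1$. By compactness, the time taken and the transversality are uniform. In these variables the force and the displacement of the starting point are perturbations of size $O(\eps/\eta_j)$. Therefore $t'-t''=O(\eps/\eta_j)$.

Up to one overall sign, the impulse between consecutive zeros of $\sigma$ is thus
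\[
\int u\,dt=(-1)^j\eps\bigl[\Pi(\gamma_j)+O(\eps/\eta_j)\bigr].
\]
By \eqref{eq:step}, $\Pi(\gamma_{j+1})-\Pi(\gamma_j)=O(\eps/\eta_j)$. Put $l_j=\log(2\pi/\eta_j)$. Then \eqref{eq:step} also gives $\sum_{i\le j}\eps/\eta_i=O(l_j)$. Summing the impulses in pairs shows that $|v|=O(\eps l_j)$ during the $j$th interval, which lasts $O(l_j)$.

Both $\sum l_j$ and $\sum l_j^2$ are $O(1/\eps)$. So the first index with $\eta_j<K\eps$ is reached in time $O(1/\eps)$, with $q=O(1)$ and $v=O(\eps|\log\eps|)$ throughout. The total unsaturated time is $O(|\log\eps|)$.

\subsection{The last swings}

Now $|\zeta|=O(\eps)$. Write $\zeta=\eps(X,Y)$. On bounded sets the closed loop converges uniformly to
\[
\dot X=Y,\qquad J_0\dot Y=X-\sat_1(aX+bY).
\]
The shaped energy of this system is nonincreasing. As in Theorem~\ref{thm:planar}, each bounded orbit converges to $(0,0)$ or $(\pm1,0)$. On an unbounded orbit $|X|$ is unbounded, so the orbit enters $\mathcal X=\{|X|>2,\ XY>0\}$.

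Lemma~\ref{lem:saddle} holds with constants independent of $\eps$ and with discs of radius proportional to $\eps$. Indeed, by \eqref{eq:weakmargin} the input is saturated within distance $\eps/C$ of the loops. Also, the limit orbit of the rescaled point $\zeta_1$ stays in $|X|\le1$. It converges to the origin, because the only orbits that approach the saddles from $|X|<1$ are the limits of $\Lambda_\pm$.

By compactness, a trajectory from any fixed box in $(X,Y)$ reaches $B_0$, $B_\pm$ or $\mathcal X$ in bounded time. From $B_\pm$ it goes on to $B_0$ by Lemma~\ref{lem:saddle}, if its gap is positive.

Suppose instead that it reaches $\mathcal X$, say with $X>2$. Then $u=\eps$, and the gap is $\gamma=\rho(1-\cos\chi)$ with $0<\chi=O(\eps)$. The input stays saturated up to $\phi=\pi/2$, since $\omega>0$. Because $\omega=\Omega-O(\eps)$, \eqref{eq:weakmargin} keeps it saturated until the pendulum has gone around and is back in a bounded box. This takes time $O(1+|\log\gamma|)$, and we repeat the argument from that box.

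To reach $\mathcal X$ again, the trajectory must avoid $\trap$, so it turns at some $\phi_1<-\alpha$. On the approach $\dot H_+\ge0$ by \eqref{eq:Hdot}, which gives $\alpha-\phi_1\le\chi$. After the turn $u=-\eps$, and the new value of $\chi$ is $-\phi_1-\alpha\le\chi-2\alpha$. So there are only $O(1)$ repetitions.

\subsection{The exceptional set and the final bounds}

Call a trajectory exceptional if one of these $O(1)$ gaps is smaller than $\gamma_0=\exp(-\eps^{-1/4})$. The gap is constant for at least one time unit. So at some integer time $O(1/\eps)$, such a trajectory lies in a fixed set of volume $O(\sqrt{\gamma_0})$.

Up to that time its input has been unsaturated for a total time $O(|\log\eps|)$. Liouville's formula holds almost everywhere for Lipschitz vector fields, so by \eqref{eq:div} the Jacobian of the flow is at least $\eps^{C}$. The exceptional initial states therefore have volume
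\[
O(\eps^{-C-1}\sqrt{\gamma_0})\le\exp(-\eps^{-1/5}).
\]

Every other trajectory finishes its last swings in time $O(\eps^{-1/4})$. It reaches $B_0$ with $v=O(\eps^{3/4})$ and $q=O(1)$ throughout. The same bounds hold for an exceptional trajectory up to the integer time used above. Hence $|W|=O(|y|)=O(\eps^{6/5})$, which justifies the working assumption.

Lemma~\ref{lem:local} now gives convergence and $|\zeta|=O(\eps)$ at all later times. It also gives $|y|=O(\eps^{6/5}+\eps^{13/10})=O(\kappa^2)$. So $q$ and $x$ remain $O(1)$.\hfill$\square$

\section{Proof of Theorem~\ref{thm:no}}\label{app:no}

By \eqref{eq:char}, $c,d>0$. Write the right side of \eqref{eq:lin} as
\[
W+(b-\nu d\cos\phi)\,\omega+O(1),\qquad W=cq+dv .
\]

\emph{With clipping.} Under $u\equiv\eps$, the velocity $\omega$ stays bounded because $H_+$ is conserved. If $q$ and $v$ start large and positive, then $W$ increases and the input stays saturated forever.

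\emph{Without clipping.} We show that the cart runs away with the pole trailing horizontally. Let $\xi=\phi+\pi/2$ and $z=p+G_1(\xi)$, where
\[
G_1(0)=0,\qquad G_1'=(b-\nu d\cos\phi)\,J^{-1/2}\sin\xi .
\]
Then $G_1=O(\xi^2)$, and
\[
d\xi/d\tau=z-G_1,\qquad dz/d\tau=-W\sin\xi+O(1).
\]
For a constant $k>0$ put
\[
Z=\frac{z^2}{2W}+1-\cos\xi+\frac{kz\xi}{W}.
\]
Consider the open set where $q,v>0$, $W>W_0$, $|\xi|<1$ and $Z<Z_0$. For large $W_0$ we have there $Z\asymp z^2/W+\xi^2$ and $u=W+O(\sqrt W)$. Since $0<v<W/d$, the rate
\[
r=W^{-1}dW/d\tau=\sqrt J\,(c\,v+d\,u)/W
\]
lies between two positive constants $r_1$ and $r_2$ that depend only on $c,d,\nu$. Differentiating $Z$ gives
\[
\frac{dZ}{d\tau}=-\Bigl(\frac r2-k\Bigr)\frac{z^2}{W}-k\xi\sin\xi+O(|\xi|^3+W^{-1/2}).
\]
Take $k=r_1/4$, then $Z_0$ small, then $W_0$ large. The derivative is then negative on $Z=Z_0$, and $|\xi|$ stays below $1$. Moreover $q$, $v$ and $W$ increase. The set is therefore positively invariant. On it $\dot v\ge W_0/2$, so $x(t)\to\infty$.\hfill$\square$

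\end{document}
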